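# On the local minima of the 1-dimensional quantization distortion near a log-concave density

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a log-concave density on the line, every critical point of the $n$-point quadratic distortion is optimal. We multiply such a density by $e^\varphi$, where $\varphi$ vanishes outside a compact interval interior to the support and has a concave modulus of continuity $\omega$ weaker than Lipschitz. If $\int_0 dr/\omega(r)<\infty$, then for an open dense set of $\varphi$ there are local minima, one for each $n$, whose distortion stays above a positive constant. The Competitive Learning algorithm then fails with positive probability from every ordered starting point. If the integral diverges, the distortion of all critical points tends to $0$, and the worst-case rate is determined with its sharp constant.

---

The Competitive Learning Vector Quantization (VQ) algorithm is a stochastic gradient descent on the *distortion*

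$$E_n^f(x_1,\dots,x_n):=\int\min_{1\le i\le n}(x_i-u)^2f(u)\,du,$$

where $f$ is the density of the scalar inputs. Under a moment assumption, the minimum of $E_n^f$ is of order $n^{-2}$. A descent method may stop at another critical point, so what it can guarantee depends on the worst of them.

When $\ln f$ is concave the difficulty disappears: the only ordered critical point is the global minimum. This goes back to Fleischer [6], Trushkin [11] and Kieffer [9]. Lamberton and Pagès [10] gave a proof by the Mountain pass Lemma and deduced that the VQ algorithm converges almost surely to the optimum. Uniqueness has since been extended to dual and Bregman quantization, again for log-concave laws (see [8], [3]).

Without log-concavity, uniqueness may fail (see [1]). The counter-example in [10] is a periodic density whose period $1/n$ is tuned to the number of units. Such examples concern one value of $n$. They leave room for an approximate theorem: if $f$ is close to a log-concave density, are all local minima nearly optimal for large $n$? Does their distortion at least tend to $0$?

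The closest earlier results are of two kinds. Delattre, Fort and Pagès [5] describe the cells of asymptotically optimal critical points for regular densities, such as positive Lipschitz densities on a compact interval. Boyland [4] studies outer billiards, which are relevant because critical points correspond to outer billiard orbits around the graph of a second primitive of $f$. He constructs tables with orbits converging to a boundary point, and excludes such orbits when the radius of curvature has a bounded derivative. His construction uses Angenent's sub- and supersolutions [2], an idea that we borrow.

The theorem below locates the exact regularity threshold. On the rough side, failure is typical and is due to local minima. On the other side, the worst-case loss is computed. To our knowledge these statements are new.

## 1 The main result

Let $f_0$ be any log-concave density, let $I=(m,M)$ be the interior of its support, and fix $K=[a,b]\subset I$ with $a<b$. Set $F_n:=\{x\in I^n: x_1<\dots<x_n\}$. Let $\omega:\mathbb R_+\to\mathbb R_+$ satisfy

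$$(\mathcal M)\equiv\begin{cases}(i)&\omega\text{ is continuous, concave, nondecreasing, and }\omega(0)=0,\\ (ii)&\ell(r):=\omega(r)/r\to+\infty\text{ as }r\to0.\end{cases}$$

Let $C^\omega$ be the space of functions $\varphi:\mathbb R\to\mathbb R$ that vanish outside $K$ and have finite norm

$$[\varphi]:=\sup_{u\ne v}\frac{|\varphi(u)-\varphi(v)|}{\omega(|u-v|)}.$$

Set $\mathcal B_\varepsilon:=\{\varphi\in C^\omega:[\varphi]\le\varepsilon\}$, and let $f_\varphi$ be the density proportional to $f_0e^\varphi$. Let $W_n(\varphi)$ be the supremum of $E_n^{f_\varphi}$ over its critical points in $F_n$, and $w_n(\varphi)\le W_n(\varphi)$ the supremum over its local minima in $F_n$.

**Theorem 1** *Assume $(\mathcal M)$.*

*(a) Suppose that $\int_0^1dr/\omega(r)<\infty$, and let $z\in(a,b)$. There is an open dense set $\mathcal G\subset C^\omega$ with the following property. For $\varphi\in\mathcal G$, each $E_n^{f_\varphi}$ has a local minimum $x^{(n)}\in F_n$, and the number of components of $x^{(n)}$ outside any given neighborhood of $z$ is bounded in $n$. In particular*

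$$\inf_{n\ge1}w_n(\varphi)>0.$$

*(b) Suppose that $\int_0^1dr/\omega(r)=\infty$ (Osgood's condition), and let $\varepsilon>0$. Then $\sup_{\mathcal B_\varepsilon}W_n\to0$ and*

$$\lim_{n\to\infty}\ \sup_{\varphi\in\mathcal B_\varepsilon}\int_{1/n}^{\sqrt{W_n(\varphi)}}\frac{dr}{\omega(r)}=\frac{\varepsilon(b-a)}8 .$$

*The same holds with $w_n$ in place of $W_n$. Moreover, for all $\varphi$ in a dense $G_\delta$ subset of $(\mathcal B_\varepsilon,\|\cdot\|_\infty)$,*

$$\limsup_{n\to\infty}\int_{1/n}^{\sqrt{w_n(\varphi)}}\frac{dr}{\omega(r)}=\frac{\varepsilon(b-a)}8 .$$

The bad local minima come from optimal partitions for a strongly reweighted density. A centroid depends only on the conditional law in its cell, so a large weight that varies slowly can be imitated by a small oscillating one. Two known results are needed.

**Theorem 2** *(i) (see [10]) If a density is positive and log-concave on $(t,M)$, vanishes elsewhere and has a positive limit at $t$, then its distortion has exactly one ordered critical point in $(t,M)^n$, which is a global minimum.*

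*(ii) (Pierce's Lemma, see [7], §6) There is an absolute constant $C$ such that, for every real random variable $Y$ and every $n\ge1$,*

$$\inf_{x\in\mathbb R^n}\mathbb E\min_i(Y-x_i)^2\le C(1+\mathbb E|Y|^3)\,n^{-2}.$$

**Proof of theorem 1:**

**Step 1 (preliminaries):** Call a density $f$ *admissible* if it is continuous and positive on $I$, vanishes elsewhere and has a finite third absolute moment. Every $f_\varphi$ is admissible. The centroid $c_f(p,q)$ of $(p,q)\subset I$ is continuous and strictly increasing in each endpoint.

For $x\in F_n$, let $\mu_i(x)$ and $L_i(x)$ be the mass and the centroid of the $i$-th Voronoi cell in $I$. The Lloyd map $L:F_n\to F_n$ preserves the componentwise order, and

$$\frac{\partial E_n^f}{\partial x_i}=2\mu_i(x)(x_i-L_i(x)),\qquad E_n^f(L(x))\le E_n^f(x)-\sum_i\mu_i(x)(x_i-L_i(x))^2.\tag{1}$$

Suppose that $x$ has at most $N$ components in an open subinterval of $K$ of length $\eta$. They cut it into at most $N+1$ gaps, and a gap of length $h$ contributes at least $h^3\min_Kf/12$ to the distortion. By convexity,

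$$E_n^f(x)\ge\frac{\eta^3\min_Kf}{12(N+1)^2}.\tag{2}$$

Let $J=(p,p+h)$, and write $c[g]$ for the centroid of $J$ with weight $e^g$. Oscillations being taken over $J$, one has

$$|c[g+\chi]-c[g]|\le h\operatorname{osc}\chi\tag{3}$$

and, when $\operatorname{osc}g+\operatorname{osc}\chi\le1$,

$$\frac{c[g+\chi]-c[g]}h=\int_0^1\big(v-\tfrac12\big)\chi(p+vh)\,dv+O\big((\operatorname{osc}g+\operatorname{osc}\chi)\operatorname{osc}\chi\big).\tag{4}$$

Indeed, $\frac d{d\tau}c[g+\tau\chi]=\frac12\iint(u-v)(\chi(u)-\chi(v))\pi_\tau(u)\pi_\tau(v)\,du\,dv$, where $\pi_\tau$ is the density on $J$ proportional to $e^{g+\tau\chi}$, and $|\ln(h\pi_\tau)|\le\operatorname{osc}g+\operatorname{osc}\chi$ for $0\le\tau\le1$.

Finally set $\Omega(r):=\int_r^1ds/\omega(s)$. The function $\ell$ is nonincreasing and tends to $+\infty$ at $0$, so for every $C>0$,

$$\Omega(Cr)-\Omega(r)\to0\quad\text{as }r\to0.\tag{5}$$

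**Step 2 (barriers):** A *right barrier* at $z$ for $f$ is a finite or infinite sequence $M=t_0>t_1>\dots\ge z$ such that the centroids $y_k$ of the cells $J_k=(t_k,t_{k-1})$ satisfy

$$\Delta_k:=2t_k-y_k-y_{k+1}>0$$

for all consecutive cells $J_k,J_{k+1}$. A *left barrier* is the mirror notion; its centroids are written $y'_1<y'_2<\cdots$. For $v>z$, let $N(v)$ be the number of cells $J_k$ that meet $(v,M)$.

**The trapping Lemma:** *Let $f$ be admissible, with left and right barriers at $z$ having at least $n$ cells each. Set*

$$Q_n:=\{x: x_1\le\dots\le x_n,\ \ y'_i\le x_i\le y_{n+1-i}\text{ for all }i\}.$$

*Every $x\in Q_n$ has at most $N(v)$ components greater than $v$. There is $\delta>0$ such that*

$$y'_i+\delta\le L_i(x)\le y_{n+1-i}-\delta\qquad(x\in Q_n\cap F_n,\ 1\le i\le n),\tag{6}$$

*and $Q_n\cap F_n$ contains a local minimum of $E_n^f$.*

The first claim holds because $x_{n+1-k}>v$ implies $y_k>v$.

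Let $\bar y=(y_n,\dots,y_1)$. The Voronoi cell of $y_k$ in $\bar y$ has left endpoint $<t_k$ and right endpoint $\le t_{k-1}$. Hence $L_i(x)\le L_i(\bar y)<\bar y_i$ on $Q_n\cap F_n$. With the mirror argument this gives (6).

Let $x^*$ minimize $E_n^f$ on the compact set $Q_n$. If $i$ were the first index with $x_i^*=x_{i+1}^*$, then $x_i^*\ge y'_{i+1}>y'_i$. Slightly decreasing $x_i^*$ would keep the point in $Q_n$ and lower the distortion. So $x^*\in F_n$. By (6), $L(x^*)\in Q_n$, and then $L(x^*)=x^*$ by (1). By (6) again, $x^*$ is interior to $Q_n$, which proves the lemma.

**Step 3 (construction of barriers):** Let $T$ be the piecewise affine function on $[0,1]$ with nodes $T(0)=0$, $T(\frac14)=\frac14$, $T(\frac34)=-\frac14$, $T(1)=0$. Then $\int_0^1(v-\frac12)T(v)\,dv=-\frac1{32}$.

An *$\varepsilon$-saw* is a function $\psi$ equal to $\varepsilon\omega(h)T((u-p)/h)$ on each member $(p,p+h)$ of a family of disjoint subintervals of $K$, its *teeth*, and to $0$ elsewhere.

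Every $\varepsilon$-saw satisfies $[\psi]\le\varepsilon$. If $u<v$ lie in one tooth, the slope there is at most $\varepsilon\ell(h)\le\varepsilon\ell(v-u)$ in absolute value. Otherwise $|\psi(u)|=\varepsilon\alpha\omega(h)$ and $|\psi(v)|=\varepsilon\alpha'\omega(h')$, with $\alpha,\alpha'\in[0,\frac14]$ and $\alpha h+\alpha'h'\le v-u$. Concavity then gives $\alpha\omega(h)+\alpha'\omega(h')\le\omega(v-u)$.

**The saw Lemma:** *Let $f$ be admissible, $0<\kappa<\varepsilon/8$ and $\eta>0$. There are $r_0,C>0$ with the following property. Let $a\le z<\beta\le b-\eta$, and let $\rho$ solve $\rho'=\kappa\omega(\rho)$ on $[z,\beta]$, with $0<\rho\le r_0$ on $(z,\beta]$. Then there are an $\varepsilon$-saw $\psi$, with teeth in $[z,b]$ of length at most $\rho(\beta)$, and a partition $(t_k)$ of $(z,M)$, such that:*

1. *The partition is finite if $\rho(z)>0$, and $t_k\downarrow z$ is infinite if $\rho(z)=0$.*
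2. *For $z<v\le\beta$, it has at least $(v-z)/\rho(v)$ cells, and $N(v)\le C/\rho(v)$.*
3. *It is a right barrier for the density proportional to $fe^{\psi+\chi}$ whenever $\chi\in C^\omega$ and $[\chi]$ is small enough. If it is finite, it suffices that $\|\chi\|_\infty$ be small enough.*

*The partition.* Take $r_0\le\min(\eta,1)$ with $\kappa\omega(r_0)\le1$, and extend $\rho$ by $\rho(\beta)$ on $[\beta,M)$. Then $\rho$ is nondecreasing and $1$-Lipschitz. Set

$$\nu(du):=\frac{1000}{\min_Kf}\,\frac{f(u)}{\rho(u)^3}\,du,\qquad V(J):=\min_y\int_J(u-y)^2\nu(du).$$

For $s\in[z,\beta)$ with $\rho(s)>0$, choose a finite partition of $(s,M)$ into intervals that minimizes $\sum_J(1+V(J))$. One exists, since the cost bounds the number of cells and $V$ is continuous in the endpoints on the extended interval $[s,M]$. Call a cell $(p,q)$ *inner* if $p<\beta$. Minimality has four consequences.

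- **(P1)** Each interior endpoint is the midpoint of the two adjacent $\nu$-centroids. Otherwise the Voronoi partition of the centroids would cost less.
- **(P2)** Adjacent cells satisfy $V(J\cup J')\ge1+V(J)+V(J')$. Otherwise merging them would lower the cost.
- **(P3)** An inner cell $(p,q)$ has length at most $r:=\rho(p)$. Otherwise it contains $(p,p+r)\subset K$, where $\nu$ has density at least $125/r^3$. One of the two outer quarters of this interval is at distance at least $r/4$ from the centroid of the cell. A second point at the center of that quarter saves at least $(\frac{r^2}{16}-\frac{r^2}{64})\frac r4\frac{125}{r^3}>1$, so splitting the cell would lower the cost.
- **(P4)** $N(v)\le C/\rho(v)$ for $s<v\le\beta$. Indeed, the cells contained in $[v,M)$ form a minimizing partition of their union. Compare it with the partition induced by an optimal $N'$-point quantizer of $f$, where $N'=\lceil1/\rho(v)\rceil$. By Theorem 2(ii), there are at most $N'+C\rho(v)^{-3}N'^{-2}$ such cells. At most one more cell meets $(v,M)$.

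If $\rho(z)>0$, take $s=z$.

If $\rho(z)=0$, then $\rho(p)\le p-z$, and (P3) gives $t_k-z\ge2^{-k}(\beta-z)$ by induction. So the number of cells tends to infinity as $s\downarrow z$, and along a subsequence every $t_k$ converges in $(z,M]$. Property (P2) passes to the limit and rules out empty cells. The other three properties then pass to the limit too, and (P4) forces $t_k\downarrow z$.

In both cases, item 2 follows from (P3) and (P4).

*The perturbation.* Let $\psi$ be the $\varepsilon$-saw whose teeth are the inner cells. Let $h_k$ be the length of $J_k$, and let $\hat y_k$ and $y_k$ be its centroids for $\nu$ and for $fe^\psi$. They coincide if $J_k$ is not inner.

On an inner cell, (P3) shows that $-3\ln\rho$ is Lipschitz with constant $3\kappa\ell(h_k)$. Apply (4) with $g=\ln f$, first to $\psi$ and then to $-3\ln\rho$:

$$y_k-c_f(J_k)=-\Big(\frac\varepsilon{32}+o(1)\Big)h_k\omega(h_k),\qquad \hat y_k-c_f(J_k)\ge-\Big(\frac\kappa4+o(1)\Big)h_k\omega(h_k).$$

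The $o(1)$ terms tend to $0$ uniformly as $r_0\to0$, because $\ln f$ is uniformly continuous on $K$. For small $r_0$, it follows that

$$y_k\le\hat y_k-\theta h_k\omega(h_k),\qquad\theta:=(\varepsilon-8\kappa)/64>0.$$

Let $J_j$ be the first inner cell; $j\ge2$ by (P3). By (P1), $\Delta_k=0$ for $k\le j-2$, $\Delta_{j-1}>0$, and

$$\Delta_k\ge\theta\big(h_k\omega(h_k)+h_{k+1}\omega(h_{k+1})\big)\qquad(k\ge j).\tag{7}$$

Keep $\psi$ fixed and decrease $t_{j-1},t_{j-2},\dots,t_2$ slightly, in this order. Decreasing $t_k$ strictly increases $\Delta_{k-1}$ and $\Delta_{k+1}$, and a small move keeps a positive $\Delta_k$ positive. So all the $\Delta_k$ become positive, while items 1 and 2 are preserved.

If $[\chi]<\theta$, then (3) and (7) show that $\Delta_k$ remains positive for $fe^{\psi+\chi}$ for all $k>j$. Any finite number of the inequalities $\Delta_k>0$ persist when $\|\chi\|_\infty$ is small, and $\|\chi\|_\infty\le[\chi]\,\omega(b-a)$. This proves item 3 and the lemma.

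The lemma has a mirror version to the left of $z$. The two saws add up to an $\varepsilon$-saw, and neither affects the barrier on the other side.

**Step 4 (proof of (a)):** Let $\mathcal G$ be the interior of the set of $\varphi\in C^\omega$ for which $f_\varphi$ has infinite left and right barriers converging to $z$.

Take any $\varphi_1\in C^\omega$, $\varepsilon>0$ and $0<\kappa<\varepsilon/8$. Since $1/\omega$ is integrable at $0$, the relation

$$\int_0^{\rho(u)}\frac{dr}{\omega(r)}=\kappa(u-z)$$

defines a solution of $\rho'=\kappa\omega(\rho)$ that vanishes at $z$ and is positive to its right. Apply the saw Lemma to $f_{\varphi_1}$, with $\beta$ close to $z$, and then its mirror version. This gives an $\varepsilon$-saw $\psi$ with $\varphi_1+\psi\in\mathcal G$. So $\mathcal G$ is dense.

For $\varphi\in\mathcal G$, the trapping Lemma applies for every $n$, with bounds $N(v)$ that do not depend on $n$, and likewise on the left. Together with (2) this proves (a). It also gives

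$$\inf_{n\ge1}\ \min_{Q_n}E_n^{f_\varphi}>0.\tag{8}$$

**Step 5 (the lower bound in (b)):** From now on $\Omega(0+)=\infty$. Let $\varphi_1\in C^\omega$ be Lipschitz, with $[\varphi_1]<\varepsilon$. Choose $0<8\kappa<\varepsilon'<\varepsilon$ and $0<\eta<(b-a)/5$. Set $z=a+2\eta$ and $\beta=b-\eta$. For large $n$, define $\rho_n$ by

$$\Omega(\rho_n(u))=\Omega(\eta/n)-\kappa(u-z-\eta).$$

It is a positive solution of $\rho'=\kappa\omega(\rho)$ on $[z,\beta]$, and it tends to $0$ uniformly.

Apply the saw Lemma, with $\varepsilon'$, to $f_{\varphi_1}$ and $\rho_n$. Apply its mirror version on $[z-\eta,z]$ to $u\mapsto\rho_n(2z-u)$. Both barriers are finite and have at least $\eta/\rho_n(z+\eta)=n$ cells. The resulting saw $\psi_n$ satisfies $[\psi_n]\le\varepsilon'$ and $\|\psi_n\|_\infty\to0$.

For large $n$, $\varphi_1+\psi_n\in\mathcal B_\varepsilon$. Indeed, by $(\mathcal M)(ii)$ there is $s_0>0$ such that increments of $\varphi_1$ over a distance $s\le s_0$ are at most $(\varepsilon-\varepsilon')\omega(s)$. For larger distances it suffices that $2\|\psi_n\|_\infty\le(\varepsilon-[\varphi_1])\omega(s_0)$.

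The barriers persist for all $\varphi$ in a uniform neighborhood of $\varphi_1+\psi_n$ in $\mathcal B_\varepsilon$. For these $\varphi$, the trapping Lemma and (2), applied to $(\beta-\eta,\beta)$, give $\sqrt{w_n(\varphi)}\ge c\rho_n(\beta-\eta)$ with $c>0$ independent of $n$. By (5),

$$\int_{1/n}^{\sqrt{w_n(\varphi)}}\frac{dr}{\omega(r)}\ge\kappa(b-a-5\eta)-o(1).\tag{9}$$

Here $\kappa$ can be arbitrarily close to $\varepsilon/8$, and $\eta$ to $0$. Taking $\varphi_1=0$ gives the lower bound on the supremum.

The functions $\varphi_1$ allowed above are uniformly dense in $\mathcal B_\varepsilon$. To see this, take $\varphi\in\mathcal B_\varepsilon$, $h=(b-a)/k$ and $U$ uniform on $[0,1]$. The piecewise affine interpolant of $\varphi$ on $a+h\mathbb Z$ is

$$u\mapsto\mathbb E\,\varphi\big(a+h\lfloor(u-a)/h+U\rfloor\big).$$

It belongs to $\mathcal B_\varepsilon$ by Jensen's inequality. Multiply it by $1-1/k$ and let $k\to\infty$.

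Consequently, for each integer $p\ge1$, the integral in (9) exceeds $\varepsilon(b-a)/8-1/p$ for some $n\ge p$, for all $\varphi$ in a dense open subset of $\mathcal B_\varepsilon$. Since $\mathcal B_\varepsilon$ is complete for the uniform distance, Baire's theorem gives the lower bound on the $\limsup$.

**Step 6 (variation of the cell lengths):** Fix $\kappa>\varepsilon/8$ and $\eta>0$ with $K'':=[a-2\eta,b+2\eta]\subset I$, and set $K':=[a-\eta,b+\eta]$. In this step and the next, constants do not depend on $n$ or on $\varphi\in\mathcal B_\varepsilon$. On $K''$, the density $f=f_\varphi$ lies between two positive constants and $\ln f_0$ is Lipschitz.

Let $x\in F_n$ be critical. Set $s_i:=(x_i+x_{i+1})/2$ and $d_i:=(x_{i+1}-x_i)/2$ for $1\le i<n$, and $s_0:=m$.

If $s_i\in K'$, an adjacent cell of length $h$ has its centroid at distance $d_i\ge c\min(h,\eta)$ from $s_i$. So, when $d_i$ is small enough, both adjacent cells lie in $K''$ and have lengths between $d_i$ and $Cd_i$.

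Consider a short cell $(s_{i-1},s_i)\subset K''$, of length $h=d_{i-1}+d_i$, and put $\bar\varphi(v):=\varphi(s_{i-1}+vh)$. Its centroid minus its midpoint is $(d_{i-1}-d_i)/2$. Apply (4) with $g=0$ and $\chi=\ln f$, whose oscillation is $O(\omega(h))$:

$$\ln\frac{d_{i-1}}{d_i}=2\operatorname{artanh}\frac{d_{i-1}-d_i}h=4S+O\big(h+\omega(h)^2\big),$$

where

$$S:=\int_0^{1/2}\big(\tfrac12-v\big)\big(\bar\varphi(1-v)-\bar\varphi(v)\big)dv.$$

For $v\le\frac14$, compare the last factor with $\bar\varphi(1)-\bar\varphi(0)$. For $v\ge\frac14$, bound it directly. This yields

$$\Big|S-\tfrac3{32}\big(\bar\varphi(1)-\bar\varphi(0)\big)\Big|\le\varepsilon\int_0^{1/4}(1-2v)\,\omega(vh)\,dv+\varepsilon\int_{1/4}^{1/2}\big(\tfrac12-v\big)\omega\big((1-2v)h\big)dv.$$

The two weights have total mass $7/32$, and the weighted mean of the arguments of $\omega$ is $h/7$. By Jensen's inequality, the right side is at most $\frac7{32}\varepsilon\omega(h/7)$.

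Set $D_i:=\frac17d_i\exp\big(\frac38\varphi(s_i)-\varepsilon\omega(b-a)\big)$, so that $cd_i\le D_i\le d_i/7$. Since $h+\omega(h)^2=o(\omega(h/7))$, we obtain for small $h$

$$|\ln(D_{i-1}/D_i)|\le7\kappa\,\omega(h/7)=\kappa h\,\ell(h/7).$$

Between $D_{i-1}$ and $D_i$ one has $\ell\ge\ell(h/7)$. Therefore

$$|\Omega(D_i)-\Omega(D_{i-1})|\le\kappa(s_i-s_{i-1}).\tag{10}$$

Thus there is $\delta_0>0$ such that (10) holds for both cells adjacent to any $s_i\in K'$ with $D_i\le\delta_0$. Suppose that one $s_j\in K'$ satisfies $\Omega(D_j)\ge\Omega(\delta_0)+\kappa|K'|$. Induction outward from $j$ shows that $D_i\le\delta_0$ and $|\Omega(D_i)-\Omega(D_k)|\le\kappa|K'|$ for all $s_i,s_k\in K'$.

Let $h_{\min}$ and $h_{\max}$ be the extreme lengths of the cells that meet $K'$. In the situation just described, each of these cells has an endpoint in $K'$. Using $\Omega(0+)=\infty$ and (5), we conclude that along any sequence of pairs $(\varphi,x)$,

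$$\min_{s_j\in K'}d_j\to0\quad\Longrightarrow\quad h_{\max}\to0\ \text{ and }\ \Omega(h_{\min})-\Omega(h_{\max})\le\kappa|K'|+o(1).\tag{11}$$

**Step 7 (the upper bound in (b)):** For each $n$, take any $\varphi\in\mathcal B_\varepsilon$ and any critical point $x\in F_n$. Let $n_-$, $n_0$, $n_+$ count the cells contained in $(m,a]$, $K$, $[b,M)$ respectively. Their sum is at least $n-2$.

Let $Y$ have density $f_0$. Its survival function is log-concave, so the law of $Y-t$ given $Y>t$ is stochastically nonincreasing in $t$. In particular its third moment is bounded for $b\le t<M$.

If $n_+\ge1$, let $s_j$ be the first endpoint $\ge b$. The last $n_+$ components of $x$ are critical for the law of $Y$ given $Y>s_j$. By Theorem 2 they are optimal for that law, and

$$\mathbb E\big[\min_i(Y-x_i)^2\,\big|\,Y>s_j\big]\le C/n_+^2.\tag{12}$$

The left tail satisfies the mirror bound.

We claim that the hypothesis of (11) holds and that $h_{\min}\le C/n$. After splitting into subsequences and using symmetry, there are two cases.

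If $n_0\ge n/4$, some cell in $K$ has length at most $4(b-a)/n$, and the claim follows.

If $n_+\ge n/4$, then (12) and stochastic monotonicity give

$$(d_j/2)^2\,\mathbb P(Y<b+d_j/2\mid Y>b)\le C/n^2,$$

so $d_j\to0$. Since $s_{j-1}<b$, the inequality $s_j>b+\eta$ would imply

$$d_j\ge s_j-c_{f_0}(b,s_j)\ge\tfrac\eta2\,\mathbb P(b<Y<b+\eta/2).$$

So $s_j\in K'$ for large $n$, and (11) applies. The cells contained in $[b,b+\eta]$ then cover a length at least $\eta/2$, and contribute at least $ch_{\min}^2$ to the left side of (12). This proves the claim.

In all cases $h_{\max}\to0$, so $n_\pm\ge\eta/(2h_{\max})$ for large $n$. By (12) and its mirror, the tail cells contribute at most $Ch_{\max}^2$ to the distortion. The remaining cells meet $K$ and contribute at most $h_{\max}^2$. Hence $E_n^{f_\varphi}(x)\le C^2h_{\max}^2\to0$ for a suitable $C$, and by (5) and (11),

$$\Omega(1/n)-\Omega\Big(\sqrt{E_n^{f_\varphi}(x)}\Big)\le\Omega(h_{\min}/C)-\Omega(Ch_{\max})\le\kappa(b-a+2\eta)+o(1).$$

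Letting $\kappa\downarrow\varepsilon/8$ and $\eta\downarrow0$ completes the proof. $\diamond$

**Remark:** The threshold is Osgood's uniqueness criterion for the equation $\rho'=\kappa\omega(\rho)$, which governs the cell lengths. Units can pile up at a point, while the cells elsewhere remain large, when a solution can leave $0$.

**An explicit counter-example:** On $I=(-1,1)$, let

$$f(u)\propto\exp\big(\varepsilon u\sin(\lambda/u)\big),\qquad\varepsilon,\lambda>0,\quad\varepsilon\lambda>2\pi^2,$$

extended by continuity at $0$. One instance is $f(u)\propto e^{u\sin(20/u)}$. As in the periodic example of [10], there will be one oscillation per cell, but the period now shrinks toward $0$. For small $\varepsilon$, $f$ is uniformly close to the uniform density. *The conclusion of Theorem 1(a) and the bound (8) hold for $f$, with $z=0$.*

Since $f$ is even, it suffices to build an infinite right barrier converging to $0$. Put $p_k=\lambda/((2k+1)\pi)$ and $h_k=p_{k-1}-p_k$. Then $h_k\sim\lambda/(2\pi k^2)$ and $h_{k+1}-h_k\sim-\lambda/(\pi k^3)$. Uniformly in $v\in[0,1]$, the exponent at $p_k+vh_k$ is $\varepsilon p_k(\sin2\pi v+o(1))$. By (4), the centroid $y_k$ of $(p_k,p_{k-1})$ lies to the left of the midpoint by $(1+o(1))\varepsilon p_kh_k/(2\pi)$. Thus, for large $k$,

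$$2p_k-y_k-y_{k+1}=\frac{\lambda(\varepsilon\lambda-2\pi^2)+o(1)}{4\pi^3k^3}>0.$$

Keep these cells and continue to the right. Choose each new cell so that $\Delta=0$ at its left endpoint. When no right endpoint $<1$ achieves this, end the cell at $1$, which gives $\Delta\ge0$.

This process terminates. The distances $d,d'$ from a centroid to the endpoints of its cell satisfy $|\ln(d'/d)|\le\frac12\operatorname{osc}\ln f$, by the centroid equation. Since $\ln f$ is Lipschitz away from $0$, these distances stay bounded below. Finally, make the finitely many equalities strict as in Step 3.

**Examples:** Theorem 1 applies to the Normal, exponential, logistic and uniform densities $f_0$, among others, with the following moduli.

- The Hölder moduli $r^\alpha$, $0<\alpha<1$, fall under (a). So do the moduli equal to $r\ln^p(1/r)$ near $0$, for $p>1$.
- The log-Lipschitz modulus $r\ln(e/r)$, extended by $1$ for $r\ge1$, falls under (b). Here $\Omega(r)=\ln\ln(e/r)$ for $r\le1$, and the worst local minimum over $\mathcal B_\varepsilon$ has distortion
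$$n^{-2\exp(-\varepsilon(b-a)/8)+o(1)}.$$
- For every Osgood modulus satisfying $(\mathcal M)$, however close to Lipschitz, (b) and (5) give $\limsup_nn^2w_n(\varphi)=\infty$ on a dense $G_\delta$ subset of $\mathcal B_\varepsilon$. The optimal distortion remains $O(n^{-2})$.

The barriers also confine the stochastic algorithm, under the gain conditions that ensure convergence to the optimum in [10].

**Corollary 3** *Let $f=f_\varphi$ with $\varphi\in\mathcal G$ as in Theorem 1(a), or let $f$ be the explicit counter-example. Let $(\xi^t)$ be independent with density $f$, and let the deterministic gains $\gamma_t\in(0,1/2)$ satisfy $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Define*

$$X_i^{t+1}=X_i^t+\gamma_{t+1}\mathbf 1_{\{\xi^{t+1}\in\text{ cell }i\text{ of }X^t\}}(\xi^{t+1}-X_i^t).$$

*There is $c>0$, depending only on $f$, such that for every $n$ and every $X^0\in F_n$,*

$$\mathbb P\big(E_n^f(X^t)\ge c\text{ for all large }t\big)>0.$$

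*Moreover, for each $n$ there are an open interval $Z\ni z$ and a constant $C$, independent of the gains, such that for $X^0\in Z^n\cap F_n$,*

$$\mathbb P\big(E_n^f(X^t)\ge c\text{ for all }t\big)\ge1-C\sum_t\gamma_t^2.$$

**Proof:** Let $c$ be the infimum in (8). Decrease $\delta$ in (6) so that $Z:=(y'_n+\delta,y_n-\delta)$ contains $z$. The algorithm stays in $F_n$, since the winning unit moves within its cell. Write

$$X^{t+1}-X^t=\gamma_{t+1}\big(H(X^t)+\zeta^{t+1}\big),\qquad H_i(x):=\mu_i(x)(L_i(x)-x_i),$$

where the $\zeta^t$ are martingale increments. While $X^t\in Q_n$, both $|H(X^t)|$ and the conditional second moment of $\zeta^{t+1}$ are bounded by a constant $C_1$.

Suppose that $X^0\in Z^n$. By taking $C$ large, we may assume that $C_1\gamma_t\le\delta/4$ for all $t$, since otherwise the second assertion is trivial. Let $\tau$ be the exit time from $Q_n$. By Doob's inequality, $\sum_{s\le t\wedge\tau}\gamma_s\zeta^s$ has norm at most $\delta/4$ for all $t$, with probability at least $1-C\sum\gamma_t^2$.

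On this event, suppose that $\tau<\infty$ and $X_i^\tau>y_{n+1-i}$. Let $\sigma<\tau$ be the last time at which $X_i^\sigma\le y_{n+1-i}-\delta$. By (6), $H_i(X^t)\le0$ for $\sigma<t<\tau$. Hence $X_i^\tau-X_i^\sigma\le\delta/4+\delta/2$, a contradiction. An exit through a lower face is excluded in the same way. So $\tau=\infty$, which proves the second assertion.

Now let $X^0\in F_n$ be arbitrary. Choose a point of $Z$ that is not a cell boundary. Since $\sum\gamma_t=\infty$, repeating this input brings its nearest unit into $Z$ in finitely many steps. Once $X_i^t\in Z$, the input $(X_i^t+3X_{i+1}^t)/4$ moves only unit $i+1$ and multiplies the gap between the two units by $1-\gamma_{t+1}/4$. Proceeding outward on both sides, a finite sequence of inputs brings all the units into $Z$.

Each of these inputs is interior to its cell, so nearby input sequences have the same effect. They form an event of positive probability. Further inputs in $Z$ keep all the units in $Z$. Hence $\mathbb P(X^t\in Z^n)>0$ for every large $t$. Choose such a $t$ with $C\sum_{s>t}\gamma_s^2<1$, and apply the second assertion from time $t$ on. $\diamond$

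**Remark:** The distortion bound $c$ is independent of $n$, but no such uniformity is claimed for the probability of failure. In Theorem 1(b), a fixed $\varphi$ is shown to attain the worst rate only along a subsequence. The upper bound uses the fact that the tails of $f_0$ are left unperturbed.

## References

[1] E.F. Abaya, G.L. Wise (1981). Some notes on optimal quantization, *Proceedings of the IEEE International Conference on Communications*.

[2] S.B. Angenent (1990). Monotone recurrence relations, their Birkhoff orbits and topological entropy, *Ergodic Theory and Dynamical Systems*, **10**, 15-41.

[3] G. Boutoille, G. Pagès (2025). Optimal Bregman quantization: existence and uniqueness of optimal quantizers revisited, arXiv:2506.01746.

[4] P. Boyland (1996). Dual billiards, twist maps and impact oscillators, *Nonlinearity*, **9**, 1411-1438.

[5] S. Delattre, J.-C. Fort, G. Pagès (2004). Local distortion and μ-mass of the cells of one dimensional asymptotically optimal quantizers, *Communications in Statistics - Theory and Methods*, **33**, 1087-1118.

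[6] P.E. Fleischer (1964). Sufficient conditions for achieving minimum distortion in a quantizer, *IEEE International Convention Record*, Part 1, 104-111.

[7] S. Graf, H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics **1730**, Springer.

[8] B. Jourdain, G. Pagès (2020). Optimal dual quantizers of 1D log-concave distributions: uniqueness and Lloyd like algorithm, arXiv:2010.10816.

[9] J.C. Kieffer (1983). Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function, *IEEE Transactions on Information Theory*, **29**, 42-47.

[10] D. Lamberton, G. Pagès (1996). On the critical points of the 1-dimensional Competitive Learning Vector Quantization Algorithm, *Proceedings of the ESANN'96*, D-Facto, 97-102.

[11] A.V. Trushkin (1982). Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions, *IEEE Transactions on Information Theory*, **28**, 187-198.
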